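# Counting the Saddle Points of the Stochastic Relaxation of a Pseudo-Boolean Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic relaxation replaces a function of $n$ binary variables with its expected value over a statistical model. When the model is an exponential family with monomial sufficient statistics, the stationary points of the relaxation are known to be saddles. In this paper we ask how many there can be. For the independence model we give the exact answer for every order of interaction: the largest number of nondegenerate saddle points of a function of degree at most $d$ is the number of derangements of $n$ letters with fewer than $d$ excedances. This is $2^n-2n$ for cubic functions, and the integer nearest to $n!/e$ for arbitrary functions. On the closure of the model, the largest number of hyperbolic rest points of the natural gradient flow is $\lfloor e\,n!\rfloor$. As a consequence, the McKelvey–McLennan bound on totally mixed equilibria of binary games is attained by games in which all players have the same payoff. Finally, we characterize the monomial models for which almost every function has no stationary point.

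**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization; G.2.1 [Discrete Mathematics]: Combinatorics

**General Terms:** Theory

**Keywords:** Stochastic Relaxation, Exponential Family, Saddle Points, Derangements, Total Positivity

## 1. INTRODUCTION

Estimation of Distribution Algorithms and natural gradient methods minimize a function $f$ by moving a distribution inside a statistical model. Malagò, Matteucci, and Pistone [9] proposed to study them through the landscape of the expected value of $f$, as it depends on the model and on the interactions in $f$. They characterized the stationary points by the vanishing of covariances and showed that they are saddles. We are interested in the number of these points.

**Example (Three variables)** Let $f=4x_1x_2x_3-x_1-x_2-x_3$, with $x_i=\pm1$. For independent variables with means $\eta_i$, the expected value is $f(\eta)$, which has two saddles, at $\pm(\frac12,\frac12,\frac12)$. Each of the six facets of the cube contains one further saddle. Together with the eight vertices, this gives the natural gradient flow 16 rest points. We shall see that both 2 and 16 are maximal.

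The closest earlier result comes from game theory. Under the independence model, a stationary point is a totally mixed Nash equilibrium of the game in which $n$ players control one variable each and share the cost $f$. McKelvey and McLennan [10] proved that the largest number of regular totally mixed equilibria of a binary game is the number $D_n$ of derangements; see also [1]. Equilibria with arbitrary support are counted in [6, 11], and generic regularity for common payoffs is proved in [14].

The construction of [10] chooses the $n$ equilibrium equations independently, each as a product of linear factors. In our problem they must be the partial derivatives of a single square-free polynomial. The usual polynomials with many real critical points, namely sums of univariate Chebyshev polynomials, are not square-free. Sums over disjoint blocks of variables are admissible, but copies of the example above give only $2^{n/3}$ saddles.

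Kouchnirenko's theorem [8] counts the complex critical points, and so gives an upper bound. Our main result is that, for every $n$ and every degree, all of them can be real. To our knowledge this was not known, even without a restriction on the degree. The proof separates scales, in the spirit of Viro's patchworking [16] and of its use for critical points [12, 2]. We add one variable at a time to a whole family of polynomials. Each step reduces to linear and quadratic equations, and a totally positive matrix makes all the quadratic equations have real roots simultaneously.

Section 2 fixes the notation and derives the upper bound. Section 3 develops the tools for the construction, which is carried out in Section 4. Section 5 determines which larger models have no saddle points for a generic function. Two computations are deferred to the appendix.

## 2. STOCHASTIC RELAXATION

We follow the notation of [9]. Let $\Omega=\{+1,-1\}^n$ and $L=\{0,1\}^n$, regarded as a group under addition modulo 2. Every $f:\Omega\to\mathbb R$ is a square-free polynomial $\sum_{\alpha\in L}c_\alpha x^\alpha$, whose degree is the largest order of an interaction. A set $M\subset L\setminus\{0\}$ with $k$ elements defines the exponential family

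$$p(x;\theta)=\exp\Big(\sum_{\alpha\in M}\theta_\alpha x^\alpha-\psi(\theta)\Big),\qquad\theta\in\mathbb R^k. \tag{1}$$

A stationary point of $\mathbb E_\theta[f]$ is *nondegenerate* if the Hessian is invertible there. This does not depend on the parameterization.

**Proposition 1.**

*(i) At a stationary point, the Hessian has entries $\mathrm{Cov}_\theta(f,X^{\alpha+\beta})$, which vanish if $\alpha+\beta\in M\cup\{0\}$. In particular, nondegenerate stationary points are saddles.*

*(ii) In any linear space of functions that contains the sufficient statistics, almost every $f$ has only nondegenerate stationary points.*

*Proof.* (i) The gradient has entries $\mathrm{Cov}_\theta(f,X^\alpha)$, and the formula for the Hessian is in [9, Proposition 9]. Its diagonal is zero.

(ii) The Fisher matrix is invertible, so $f\mapsto\nabla\mathbb E_\theta[f]$ is onto for every $\theta$. The claim follows from the parametric transversality theorem. □

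The *independence model* has sufficient statistics $X_1,\dots,X_n$. In the parameters $\eta_i=\mathbb E[X_i]$ it is the cube $(-1,1)^n$, and $\mathbb E_\eta[f]=f(\eta)$.

An *excedance* of a permutation $\pi$ is an index with $\pi(i)>i$, and a *descent* is an index with $\pi(i)>\pi(i+1)$. The Eulerian number $E_{l,s}$ counts the permutations of $l$ letters with $s$ excedances, and also those with $s$ descents. Moreover, $E_{l,s}/l!$ is the volume of the part of $[0,1]^l$ where the coordinate sum lies in $[s,s+1]$; see [13, 3].

Let $D_{n,s}$ count the derangements (permutations without fixed points) with $s$ excedances. By inclusion and exclusion,

$$D_{n,s}=\sum_{l=0}^n(-1)^{n-l}\binom nlE_{l,s}. \tag{2}$$

We have $D_n=\sum_sD_{n,s}$, with $D_0=1$, and $D_{n,0}=0$ for $n\ge1$.

**Proposition 2.** *Let $2\le d\le n$. Under the independence model, a function of degree at most $d$ has at most $\sum_{s<d}D_{n,s}$ nondegenerate stationary points.*

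*Proof.* Let $Q\subset\mathbb R^n_{\ge0}$ be a lattice polytope containing the origin and the unit vectors. Kouchnirenko's theorem [8] states that a generic complex polynomial with exponents in $Q$ has

$$\sum_{S\subset\{1,\dots,n\}}(-1)^{n-|S|}\,|S|!\;\mathrm{Vol}_{|S|}(Q\cap\mathbb R^S)$$

critical points in $\mathbb C^n$, counted with multiplicity. For $Q=\{\alpha\in[0,1]^n:\sum\alpha_i\le d\}$ this equals $\sum_{s<d}D_{n,s}$, by (2). Nondegenerate critical points persist under small perturbations, so the bound holds for every $f$. □

## 3. PROPERTIES OF SYSTEMS OF SQUARE-FREE FORMS

A critical point of a function under constraints is called *regular* if the constraints have independent differentials and the point is nondegenerate on the manifold they define. That manifold may have dimension zero. Regular critical points correspond bijectively to nondegenerate critical points of the Lagrangian, viewed as a function of the point and of the multipliers. All points in this section are real, and $n$ is fixed.

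### 3.1 Points of a System

The induction has to keep track of constrained critical points as well as unconstrained ones.

**Definition 3.** *A* system *$g$ in $m\le n$ variables is a family of homogeneous square-free polynomials $g_{s,i}$ of degree $s$, possibly zero, for $s\ge0$ and $0\le i\le n$. A* point of type $(s,a,b)$ *is a regular critical point of $g_{s,a}+g_{s+1,b}$, with nonzero critical value, under the constraints*

$$g_{s,i}=0\quad(i<a),\qquad g_{s+1,i}=0\quad(i<b). \tag{3}$$

The set (3) is invariant under scaling, so Euler's identity gives $s\,g_{s,a}+(s+1)g_{s+1,b}=0$ at such a point. For $s\ge1$, both $g_{s,a}$ and $g_{s+1,b}$ are therefore nonzero there, and the point is not the origin.

For $s=0$ we only use the type $(0,0,m)$. A point of this type exists exactly when $g_{0,0}\neq0$ and $g_{1,0},\dots,g_{1,m-1}$ are linearly independent, and it is then the origin.

We now specify how many points we shall construct. Put $h_a=(u^{a+1}-v^{a+1})/(u-v)$, so that $h_{-1}=0$, and define linear operators on $\mathbb R[u,v]$ by

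$$\mathcal A(u^av^b)=(1+v)v^b(h_{a-1}+h_a),\qquad \mathcal D(u^av^b)=(1+u)u^a(h_{b-1}+h_b).$$

For $s\ge1$ let $P_{0,s}=0$ and

$$P_{m+1,s}=(\mathcal A-1)P_{m,s}+\begin{cases}\mathcal DP_{m,s-1},&s\ge2,\\(1+u)h_{m-1},&s=1.\end{cases} \tag{4}$$

The coefficients of $u^jv^{j'}$ in the terms of (4) are given in Table 1, where $q=j+j'+1-a-b$. They vanish in the cases not listed.

| Term | First case | Second case |
|---|---|---|
| $(\mathcal A-1)u^av^b$ | $\binom2q$ if $j'>b$ | $\binom0q$ if $j'=b$ |
| $\mathcal D\,u^av^b$ | $\binom2q$ if $j>a$ | $\binom1q$ if $j=a$ |
| $(1+u)h_{m-1}$, with $(a,b)=(0,m)$ | $\binom1q$ if $j>0$ | $\binom0q$ if $j=0$ |

**Table 1:** Coefficients of the recursion.

Thus $P_{m,s}$ has nonnegative integer coefficients and degree less than $m$, and it vanishes for $s\ge m$.

We call a system in $m$ variables *full* if it has a point of type $(0,0,m)$ and, for all $s\ge1$, at least as many points of type $(s,a,b)$ as the coefficient of $u^av^b$ in $P_{m,s}$. The next result is proved in the appendix.

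**Proposition 4.** *$P_{m,s}(0,0)=D_{m,s}$ for all $s\ge1$.*

### 3.2 Separation of Scales

Let $K=n+1$ and $g^\varepsilon_{t,i}=\varepsilon^{Kt^2+i}g_{t,i}$. Given polynomials $\Lambda_{t,i}$ in further variables $w$, consider

$$F_\varepsilon(w,x)=\sum_{t,i}\Lambda_{t,i}(w)\,g^\varepsilon_{t,i}(x). \tag{5}$$

A *partner* for the type $(s,a,b)$ is a regular critical point $w^*$ of

$$\Psi=\Lambda_{s,a}^{\,s+1}\Lambda_{s+1,b}^{-s}\quad\text{under}\quad\Lambda_{s,i}=0\ \ (i<a),\quad\Lambda_{s+1,i}=0\ \ (i<b),$$

such that $\Lambda_{s,a}(w^*)\ne0$ and, if $s\ge1$, $\Lambda_{s+1,b}(w^*)\neq0$.

**Proposition 5.** *Take finitely many distinct triples, each consisting of a type, a point $x^*$ of that type, and a partner $w^*$ for it. For all small $\varepsilon>0$, they give distinct nondegenerate critical points of $F_\varepsilon$ with nonzero critical values.*

*Proof.* Fix a triple. Substitute $x=\varepsilon^\kappa\xi$, with $\kappa=a-b-K(2s+1)$, and divide (5) by $\varepsilon^{Ks^2+a+\kappa s}$. The term of index $(s+r,i)$ then carries $\varepsilon$ to the power

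$$Kr(r-1)+i+(r-1)a-rb.$$

This is $i-a$ for $r=0$ and $i-b$ for $r=1$. It is positive for every other $r$, because $K>a,b$.

Let $Z$ be the set (3). Put $\rho=\Lambda_{s,a}/\Lambda_{s+1,b}$ if $s\ge1$, and $\rho=1$ if $s=0$. By homogeneity, the functions in (3) have independent differentials at $\rho(w^*)x^*$. Complete them to local coordinates by a coordinate $z$ along $Z$, and substitute

$$g_{s,i}(\xi)=\varepsilon^{a-i}\zeta_i\quad(i<a),\qquad g_{s+1,i}(\xi)=\varepsilon^{b-i}\zeta'_i\quad(i<b).$$

For bounded $\zeta,\zeta'$, the resulting function of $(\varepsilon,w,\zeta,\zeta',z)$ extends smoothly to $\varepsilon=0$, where it equals

$$\sum_{i<a}\Lambda_{s,i}\zeta_i+\sum_{i<b}\Lambda_{s+1,i}\zeta_i'+\Lambda_{s,a}\,g_{s,a}(z)+\Lambda_{s+1,b}\,g_{s+1,b}(z).$$

Set $z=\rho(w)z'$. The last two terms become $\Psi(w)\varphi(z')$, where $\varphi$ is the restriction of $g_{s,a}+g_{s+1,b}$ to $Z$. This also holds for $s=0$, since then $Z=\{0\}$.

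The limit function therefore has a critical point with $w=w^*$ and $z'=x^*$, at which $(\zeta,\zeta')$ are the Lagrange multipliers of $\varphi(x^*)\Psi$. Its value is $\Psi(w^*)\varphi(x^*)\neq0$. Since $d\varphi(x^*)=0$, the Hessian has two diagonal blocks. One is $\Psi(w^*)$ times the Hessian of $\varphi$, and the other is the Hessian of the Lagrangian of $\varphi(x^*)\Psi$. Both are invertible. The implicit function theorem gives a nondegenerate critical point $(w_\varepsilon,x_\varepsilon)$ of $F_\varepsilon$, with nonzero value, such that

$$w_\varepsilon\to w^*,\qquad\varepsilon^{-\kappa}x_\varepsilon\to\rho(w^*)x^*.$$

Suppose two triples give the same point for arbitrarily small $\varepsilon$. We have $-2K(s+1)<\kappa<-2Ks$ and $\|x_\varepsilon\|=O(\varepsilon^\kappa)$, and this order is exact if $s\ge1$. So the triples have the same $s$ and the same $w^*$, which settles the case $s=0$. For $s\ge1$ they also have the same $\kappa$ and the same $\rho(w^*)x^*$. At that point $a$ and $b$ are the first indices for which $g_{s,a}$ and $g_{s+1,b}$ do not vanish. Hence the types agree, and then so do $\rho(w^*)$ and $x^*$. □

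### 3.3 Products of Linear Forms

In our application $\Psi$ will be a product of powers of at most four linear forms. Let

$$A_{il}=\frac1{i+l+1},\qquad B_{il}=(-1)^{i+l}A_{il},\qquad0\le i,l\le n.$$

By Cauchy's determinant formula, every minor of $A$ is positive.

Let $0\le p,p',c,c'\le n$, with $c'\le p'$ and $q=p+p'+1-c-c'\in\{0,1,2\}$. Consider row vectors $\sigma=(\sigma_0,\dots,\sigma_p)$ and $\omega=(\omega_0,\dots,\omega_{p'})$, padded with zeros. Let $W$ be the space of solutions of

$$(\sigma A+\omega B)_l=0\quad(l<c),\qquad(\omega A)_l=0\quad(l<c'), \tag{6}$$

and define on $W$ the forms

$$\ell_1=\sigma_p,\qquad\ell_2=(\sigma A+\omega B)_c,\qquad\ell_3=\omega_{p'},\qquad\ell_4=(\omega A)_{c'}.$$

**Proposition 6.** *The equations (6) are independent, so that $\dim W=q+1$. Moreover:*

*(i) If $c'<p'$, any $q+1$ of the four forms are independent.*

*(ii) If $c'=p'$, then $\ell_4$ is a nonzero multiple of $\ell_3$, and any $q+1$ of $\ell_1,\ell_2,\ell_3$ are independent.*

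*(iii) If $c'<p'$ and $q=1$, the zeros of $\ell_1,\ell_2,\ell_3,\ell_4$ lie in this cyclic order on the projective line $\mathbb P(W)$.*

The proof is in the appendix. Critical points of products of powers of linear forms are studied in general in [15]. We need only the following elementary cases.

**Proposition 7.** *Let $\ell_1,\dots,\ell_r$ be linear forms on a real space $W$ of dimension $q+1$, with $q+2\le r\le4$, any $q+1$ of them independent. Let $e_1,\dots,e_r$ be nonzero integers with sum zero. If $(r,q)=(4,1)$, assume that their signs are $+,+,-,-$ in a cyclic order of the zeros. Then $\prod\ell_i^{e_i}$ has at least $\binom{r-2}q$ nondegenerate critical points on $\mathbb P(W)$ at which no $\ell_i$ vanishes.*

*Proof.* For $q=0$ the space $\mathbb P(W)$ is a point, and there is nothing to prove.

For $q=r-2$, rescale the forms so that their only relation is $\sum\ell_i=0$. The function $\sum e_i\log|\ell_i|$ is critical on this hyperplane at $\ell=e$, with Hessian $-\sum(d\ell_i)^2/e_i$. This quadratic form is nondegenerate on $\mathbb R^r$, and the hyperplane is the orthogonal complement of $e$ with respect to it. Its kernel on the hyperplane is thus the line through $e$, so the point is nondegenerate on $\mathbb P(W)$.

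For $(r,q)=(4,1)$, each of the two arcs whose endpoints have exponents of equal sign contains a critical point. The differential $\sum e_i\,d\ell_i/\ell_i$ has four simple poles, hence two zeros counted with multiplicity. Both are therefore simple. □

## 4. SADDLE POINTS UNDER THE INDEPENDENCE MODEL

We can now add a variable $y$ to a system.

**Proposition 8.** *Let $g$ be a full system in $m<n$ variables, and put $g_{-1,l}=0$. For all small $\varepsilon>0$, the following system in $m+1$ variables is full:*

$$G_{s,i}(x,y)=\sum_{l=0}^n\Big(A_{il}\,g^\varepsilon_{s,l}(x)+y\,B_{il}\,g^\varepsilon_{s-1,l}(x)\Big). \tag{7}$$

*Proof.* As $\varepsilon\to0$ we have $G_{0,0}\to g_{0,0}\ne0$. Write $G_{1,0},\dots,G_{1,m}$ in the basis $g_{0,0}\,y,\ g^\varepsilon_{1,0},\dots,g^\varepsilon_{1,m-1}$. Their matrix converges to the one with rows $(B_{i0},A_{i0},\dots,A_{i,m-1})$, $0\le i\le m$. All terms in the expansion of its determinant along the first column are positive. Thus $G$ has a point of type $(0,0,m+1)$.

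Fix a type $(s,j,j')$ with $s\ge1$. The corresponding Lagrangian for $G$ is

$$\sum_{i\le j}\lambda_iG_{s,i}+\sum_{i\le j'}\mu_iG_{s+1,i},\qquad\lambda_j=\mu_{j'}=1.$$

It has the form (5), where $w$ consists of $y$ and the free multipliers, and

$$\Lambda_{s-1,l}=y(\lambda B)_l,\qquad\Lambda_{s,l}=(\lambda A+y\mu B)_l,\qquad\Lambda_{s+1,l}=(\mu A)_l.$$

Put $\nu=y\mu$. This identifies the region $y\ne0$ with the set of projective points $[\lambda:\nu]$ such that $\lambda_j\nu_{j'}\neq0$. We look for partners in this region, for types with $q=j+j'+1-a-b\in\{0,1,2\}$.

*Types $(s,a,b)$ with $b\le j'$.* Take $(\sigma,\omega)=(\lambda,\nu)$ and $(p,p',c,c')=(j,j',a,b)$. Up to nonvanishing factors, the constraints on a partner are (6). In homogeneous coordinates,

$$\Psi=\ell_1^{-s-1}\,\ell_2^{\,s+1}\,\ell_3^{\,s}\,\ell_4^{-s}.$$

If $b<j'$, Propositions 6 and 7 give $\binom2q$ partners, since the exponents have signs $-,+,+,-$. If $b=j'$, we only need $q=0$. Then $\mathbb P(W)$ is a point at which none of the four forms vanishes, and this point is a partner. We obtain the first row of Table 1.

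*Types $(s-1,a,b)$ with $a\le j$.* Take $\sigma_i=(-1)^i\nu_i$, $\omega_i=(-1)^i\lambda_i$, and $(p,p',c,c')=(j',j,b,a)$. Then

$$(\sigma A+\omega B)_l=(-1)^l(\lambda A+\nu B)_l,\qquad(\omega A)_l=(-1)^l(\lambda B)_l.$$

The constraints are again (6) up to nonvanishing factors, and

$$\Psi=\pm\,\ell_1^{\,s}\,\ell_2^{\,1-s}\,\ell_3^{-s-1}\,\ell_4^{\,s}.$$

Let $s\ge2$. If $a<j$, the signs are $+,-,-,+$, and there are $\binom2q$ partners. If $a=j$, the last two forms are proportional. Three forms remain, with exponents $s,1-s,-1$, and there are $\binom1q$ partners. This is the second row of the table.

Let $s=1$, so that $(a,b)=(0,m)$. The form $\ell_2$ drops out, and a partner is allowed to lie on its zero set. Three forms remain if $j>0$ and two if $j=0$, which gives the third row.

By Proposition 5, each choice of a point of $g$ and one of these partners gives a different point of $G$ of type $(s,j,j')$. By (4), their number is at least the coefficient of $u^jv^{j'}$ in $P_{m+1,s}$. Only finitely many types are involved, so every sufficiently small $\varepsilon$ works for all of them. □

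**Theorem 9.** *Let $2\le d\le n$. Under the independence model, the largest number of nondegenerate stationary points of a pseudo-Boolean function of degree at most $d$ is*

$$D_{n,1}+D_{n,2}+\dots+D_{n,d-1}.$$

*All these points are saddles, and the maximum is attained on a nonempty open set of such functions.*

*Proof.* The system in no variables with $g_{0,i}=1$ is full. Applying Proposition 8 $n$ times gives a full system $g$ in $n$ variables. By Proposition 4, for $s\ge1$ the polynomial $g_{s,0}+g_{s+1,0}$ has at least $D_{n,s}$ nondegenerate critical points with nonzero value, none of them at the origin. Let

$$F=\sum_{t=0}^d\delta^{t^2}g_{t,0}. \tag{8}$$

For $1\le s<d$ and $\delta\to0^+$,

$$\delta^{s(s+1)}F(\delta^{-2s-1}\xi)=\sum_{t=0}^d\delta^{(t-s)(t-s-1)}g_{t,0}(\xi)\longrightarrow g_{s,0}(\xi)+g_{s+1,0}(\xi).$$

So for small $\delta$ the polynomial $F$ has $D_{n,s}$ nondegenerate critical points with nonzero value and with norm of exact order $\delta^{-2s-1}$. Different values of $s$ give different points.

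Fix such a $\delta$, and put $f(x)=F(Rx)$ with $R$ large. All the corresponding critical points of $f$ lie in $(-1,1)^n$, and they persist under small perturbations of $f$. Propositions 1 and 2 complete the proof. □

| $n$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d=7$ |
|---|---|---|---|---|---|---|
| 3 | 1 | 2 | | | | |
| 4 | 1 | 8 | 9 | | | |
| 5 | 1 | 22 | 43 | 44 | | |
| 6 | 1 | 52 | 213 | 264 | 265 | |
| 7 | 1 | 114 | 927 | 1740 | 1853 | 1854 |

**Table 2:** The largest number of nondegenerate saddle points.

An Ising energy has at most one nondegenerate saddle, whereas third-order interactions already allow $2^n-2n$. For $d=n$ we obtain $D_n$, so requiring a common payoff does not lower the bound of [10] for binary games.

We turn to distributions with reduced support. The natural gradient flow of the independence model is

$$\dot\eta_i=-(1-\eta_i^2)\,\partial_if(\eta), \tag{9}$$

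where $\partial_i=\partial/\partial\eta_i$. It extends to the closure $[-1,1]^n$. A single function can be extremal on every face at once.

**Theorem 10.** *For $n\ge2$, the largest number of hyperbolic rest points of (9) in $[-1,1]^n$ is $\lfloor e\,n!\rfloor$. It is attained by a function with $D_l$ such points in the relative interior of every $l$-dimensional face.*

*Proof.* Consider the relative interior of a face on which $\eta_i=\pm1$ for $i\in S$, and put $r=|S|$ and $l=n-r$. The rest points there are the critical points of the restriction of $f$. At such a point the Jacobian of (9) is block triangular. One block is a negative diagonal matrix times the Hessian of the restriction, and so has real eigenvalues. The other is diagonal, with entries $2\eta_i\partial_if$ for $i\in S$.

Thus the point is hyperbolic exactly when it is nondegenerate on its face and these entries are nonzero. By Proposition 2, and directly for $l\le1$, the face carries at most $D_l$ such points. Since $\sum D_lz^l/l!=e^{-z}/(1-z)$, the total is at most

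$$\sum_{l=0}^n\binom nl2^{n-l}D_l=n!\sum_{i=0}^n\frac1{i!}=\lfloor e\,n!\rfloor.$$

For the construction, write $\partial_S=\prod_{i\in S}\partial_i$. Given a system $g$, define the system $g^S$ in the variables outside $S$ by $g^S_{s,i}=\partial_Sg_{s+r,i}$. We claim that, if all $g^S$ are full, then all $G^S$ are full for small $\varepsilon$.

Let $S$ be a set of old variables. Then

$$\partial_Sg^\varepsilon_{t+r,i}(x)=\varepsilon^{Kr^2}(g^S)^\varepsilon_{t,i}(\varepsilon^{2Kr}x).$$

A common constant factor and a rescaling of variables do not affect fullness. Up to these operations, $G^S$ is obtained from $g^S$ by (7), so it is full by Proposition 8.

Up to the same operations, $G^{S\cup\{m+1\}}$ has members $\sum_tB_{it}(g^S)^\varepsilon_{s,t}$. Its Lagrangian for a type $(s,j,j')$ has the form (5), with $\Lambda_{s,t}=(\lambda B)_t$ and $\Lambda_{s+1,t}=(\mu B)_t$. The leading principal minors of $B$ are nonzero. Hence the constraints on a partner for the same type $(s,j,j')$ are independent and have a unique solution, at which $(\lambda B)_j$ and $(\mu B)_{j'}$ are nonzero. This solution is a partner, and Proposition 5 proves the claim.

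We may therefore take $d=n$ in (8) with all $g^S$ full. Up to a constant factor and a rescaling, $\partial_SF$ is the polynomial (8) of the system $g^S$. As in Theorem 9, for small $\delta$ each $\partial_SF$ has $D_l$ nondegenerate critical points with nonzero value. For $l=0$ this means that it is a nonzero constant.

Put $f(\eta)=F(R\eta)$, and use $\xi_i=R\eta_i$, $i\notin S$, as coordinates on a face. As $R\to\infty$, the polynomials $R^{-r}f$ and $R^{-r}\eta_i\partial_if$, for $i\in S$, all converge to

$$\Big(\prod_{i\in S}\eta_i\Big)\,\partial_SF(\xi). \tag{10}$$

For large $R$, each of the $D_l$ critical points thus gives a hyperbolic rest point inside the face. □

**Remark** A rest point is a Nash equilibrium of the game with common cost $f$ when $\eta_i\partial_if\le0$ for all $i\in S$. By (10), exactly half of the boundary points we constructed satisfy this. We obtain $(\lfloor e\,n!\rfloor+D_n)/2$ equilibria, the number reached in [6] with unrestricted payoffs.

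## 5. MODELS WITHOUT SADDLE POINTS

By [9, Theorem 14], a nonconstant function in the span of the sufficient statistics has no stationary point. For some models the same holds for almost every function, whatever its interactions. We identify these models by combining a theorem of Furukawa and Ito with one of Kneser.

Let $M_0=M\cup\{0\}$. For a subgroup $H$ of $L$, let $c(H)$ be the number of $\beta\in M_0$ with $\beta+H\not\subset M_0$.

**Theorem 11.** *Suppose the sufficient statistics of (1) include $X_1,\dots,X_n$. The following are equivalent.*

*(i) Almost every $f:\Omega\to\mathbb R$ has no stationary point.*

*(ii) No $f$ has a nondegenerate stationary point.*

*(iii) Some subgroup $H\subset M_0$ satisfies $c(H)<|H|-1$.*

*Proof.* Statements (i) and (ii) are equivalent by Proposition 1(ii) and the persistence of nondegenerate points. Under (iii), Proposition 1(i) shows that the $|H|-1$ rows of the Hessian indexed by $H\setminus\{0\}$ are supported on $c(H)$ columns. This gives (ii).

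Assume (ii). Let $T=(X^\alpha)_{\alpha\in M}$, and let $\mathcal V$ be the span of these statistics and the constants. Every $f$ orthogonal to $\mathcal V$ is stationary at $\theta=0$, so $\sum_xf(x)T(x)T(x)^\top$ is singular. This is a polynomial identity on $\mathcal V^\perp$, so it also holds for complex $f$. By the Hessian criterion for the dimension of a dual variety [5, Chapter 1], the toric variety of $T(\Omega)$ has positive dual defect.

By [4, Theorem 1.3], the defect equals $r-c$ for a decomposition of $T(\Omega)$ as a Cayley sum of $r+1$ nonempty parts, which becomes of join type after a projection of corank $c$. In terms of functions, this gives two subspaces of $\mathcal V$:

- the span $\mathcal B$ of the indicators of the parts, of dimension $r+1$;
- the space $\mathcal V'$ of affine functions of the projected configuration, of codimension $c$.

Join type means that the direction spaces of the projected parts are independent, and this implies $\mathcal B\mathcal V'\subset\mathcal V'$.

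For a subspace $E\subset\mathcal V$, put $E^\circ=\{v\in\mathcal V:vE\subset\mathcal V\}$ and $\phi(E)=\dim E+\dim E^\circ$. Since $r>c$,

$$\phi(\mathcal B)\ge(r+1)+(k+1-c)\ge k+3.$$

We have $(E+E')^\circ=E^\circ\cap E'^\circ$ and $(E\cap E')^\circ\supset E^\circ+E'^\circ$. Hence $\phi(E+E')+\phi(E\cap E')\ge\phi(E)+\phi(E')$, and $\phi$ has a unique largest maximizer $E$.

Both $E$ and $E^\circ$ contain the constants and are invariant under sign changes of the variables. They are therefore spanned by monomials, with exponent sets $S,S'$ such that

$$0\in S+S'\subset M_0,\qquad|S|+|S'|\ge k+3.$$

Let $H$ be the stabilizer of $S+S'$, so that $H\subset M_0$. Kneser's theorem [7] gives $|S+S'|\ge|S|+|S'|-|H|$. As $S+S'$ is a union of cosets of $H$,

$$c(H)\le k+1-|S+S'|\le|H|-2.\qquad\square$$

For example, add the $n-1$ statistics $X_1X_i$ to the independence model. The subgroup $H$ generated by the exponent of $X_1$ has $c(H)=0$, so the largest number of nondegenerate saddles falls from $D_n$ to zero.

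## 6. DISCUSSION AND FUTURE DIRECTIONS OF RESEARCH

We determined how the order of the interactions limits the number of saddle points under the independence model. A function with only $2^n$ values can have about $n!/e$ of them, and for every degree the real count reaches the complex one.

Two questions remain. First, our functions have coefficients of very different sizes. We do not know how close to the maximum one can come with small integer coefficients, and the results make no claim about typical instances or running times. Second, for larger models Theorem 11 only decides whether the maximum is zero. Its value for Markov chains and for the Ising lattice is open.

## 7. REFERENCES

[1] H. Abo, I. Portakal, and L. Sodomaco. A vector bundle approach to Nash equilibria. arXiv:2504.03456, 2025.

[2] A. Demory. Real critical points of $T$-polynomials that are sums of squared monomials and topology of $T$-hypersurfaces. arXiv:2601.07751, 2026.

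[3] R. Ehrenborg, M. Readdy, and E. Steingrímsson. Mixed volumes and slices of the cube. *Journal of Combinatorial Theory, Series A*, 81:121–126, 1998.

[4] K. Furukawa and A. Ito. A combinatorial description of dual defects of toric varieties. arXiv:1605.05801, 2016.

[5] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[6] C. Hertling and M. Vujić. Maximal number of mixed Nash equilibria in generic games where each player has two pure strategies. Preprint, 2024.

[7] M. Kneser. Abschätzung der asymptotischen Dichte von Summenmengen. *Mathematische Zeitschrift*, 58:459–484, 1953.

[8] A. G. Kouchnirenko. Polyèdres de Newton et nombres de Milnor. *Inventiones Mathematicae*, 32:1–31, 1976.

[9] L. Malagò, M. Matteucci, and G. Pistone. Towards the geometry of estimation of distribution algorithms based on the exponential family. In *Proceedings of FOGA'11*, 2011.

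[10] R. D. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. *Journal of Economic Theory*, 72:411–425, 1997.

[11] Nash discriminants and the maximum number of Nash equilibria of binary games. arXiv:2612.50105.

[12] E. Shustin. Critical points of real polynomials, subdivisions of Newton polyhedra and topology of real algebraic hypersurfaces. *AMS Translations, Series 2*, 173:203–223, 1996.

[13] R. P. Stanley. *Enumerative Combinatorics*, volume 1. Cambridge University Press, second edition, 2012.

[14] B. Swenson, R. Murray, and S. Kar. Regular potential games. arXiv:1707.06466, 2017.

[15] A. Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Mathematica*, 97:385–401, 1995.

[16] O. Viro. Patchworking real algebraic varieties. arXiv:math/0611382, 2006.

## APPENDIX

## A. PROOFS

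### Proof of Proposition 4

Put $U=1+u$ and $V=1+v$. Checking on the monomials $u^av^b$ shows that

$$\mathcal AP=V\,\frac{UP(u,v)-VP(v,v)}{u-v},\qquad\mathcal DP=U\,\frac{UP(u,u)-VP(u,v)}{u-v}.$$

For $1\le r\le l$ let $m_{l,r}=U^{l-r}V^{r-1}$. Since $u-v=U-V$, these formulas give

$$\mathcal Am_{l,r}=\sum_{r'=r+1}^{l+1}m_{l+1,r'},\qquad\mathcal Dm_{l,r}=\sum_{r'=1}^{r}m_{l+1,r'}.$$

For $l\geq1$, let $Q_{l,s}$ be the sum of $m_{l,\pi(l)}$ over the permutations $\pi$ of $l$ letters with $s$ descents. This refinement of the Eulerian numbers by the last letter appears in [3]. Put $Q_{0,s}=0$ for $s\ge1$.

Appending a last letter of rank $r'$ to $\pi$ creates a descent exactly when $r'\le\pi(l)$. Since $Q_{l,0}=V^{l-1}$ for $l\ge1$, we obtain, for all $l\ge0$,

$$Q_{l+1,s}=\mathcal AQ_{l,s}+\begin{cases}\mathcal DQ_{l,s-1},&s\ge2,\\U(U^l-V^l)/(u-v),&s=1.\end{cases}$$

For $s\geq1$ set $\widetilde P_{m,s}=\sum_l(-1)^{m-l}\binom mlQ_{l,s}$. Pascal's rule and the binomial theorem give

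$$\widetilde P_{m+1,s}+\widetilde P_{m,s}=\sum_l(-1)^{m-l}\binom mlQ_{l+1,s},\qquad\sum_l(-1)^{m-l}\binom ml\frac{U^l-V^l}{u-v}=h_{m-1}.$$

Hence $\widetilde P$ satisfies (4) with $\widetilde P_{0,s}=0$, and so $\widetilde P=P$. As $Q_{l,s}(0,0)=E_{l,s}$, the claim follows from (2). □

### Proof of Proposition 6

Write $A[p,c]$ for the block formed by the first $p$ rows and the first $c$ columns of $A$, and similarly for $B$. For any integers $p,p',c,c'$ between $0$ and $n+1$ with $p+p'=c+c'$, put

$$\tau(p,p';c,c')=\det\begin{pmatrix}A[p,c]&0\\B[p',c]&A[p',c']\end{pmatrix}.$$

We first show that

$$(-1)^{pr}\,\tau(p,p';c,c')>0\qquad\text{if }r=p'-c'\ge0. \tag{11}$$

Expand along the first $p$ rows, and then along the last $c'$ columns. The terms are indexed by $r$-element sets $I\subset\{0,\dots,p'-1\}$ and $J\subset\{0,\dots,c-1\}$. Each is the product of two minors of $A$, the minor $\det B_{I,J}$, and the sign $(-1)^{pr+\sum I+\sum J}$. Since $\det B_{I,J}=(-1)^{\sum I+\sum J}\det A_{I,J}$, all terms have sign $(-1)^{pr}$. This proves (11).

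Return to the parameters of the proposition. Choose $q+1$ of the four forms, and let $\chi_i$ be 1 if $\ell_i$ is chosen and 0 otherwise. Setting these forms to zero and adjoining (6) gives a square system with determinant

$$\pm\,\tau(p+1-\chi_1,\;p'+1-\chi_3;\;c+\chi_2,\;c'+\chi_4).$$

By (11), this is nonzero whenever $p'-c'+1-\chi_3-\chi_4\ge0$. This proves the independence of (6), statement (i), and the second part of (ii).

If $c'=p'$, the equations $(\omega A)_l=0$ for $l<p'$ imply

$$\ell_4=\frac{\det A[p'+1,p'+1]}{\det A[p',p']}\,\ell_3,$$

which completes (ii).

In case (iii) we have $p+p'=c+c'$ and $r=p'-c'\ge1$. Write

$$\ell_2=\gamma_{12}\ell_1+\gamma_{32}\ell_3,\qquad\ell_4=\gamma_{14}\ell_1+\gamma_{34}\ell_3.$$

By the Schur complement formula, $\gamma_{ij}\,\tau(p,p';c,c')$ is the determinant of the matrix of $\tau(p,p';c,c')$ bordered by the row of the variable $\ell_i$ and the column of the form $\ell_j$.

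Moving the row of $\ell_1$ and the column of $\ell_2$ into their blocks introduces two signs, each of which occurs twice in $\gamma_{12}\gamma_{32}\gamma_{14}\gamma_{34}$. This product therefore has the sign of

$$\tau(p{+}1,p';c{+}1,c')\;\tau(p,p'{+}1;c{+}1,c')\;\tau(p{+}1,p';c,c'{+}1)\;\tau(p,p'{+}1;c,c'{+}1).$$

By (11), that sign is $-1$ raised to the power

$$(p+1)r+p(r+1)+(p+1)(r-1)+pr=4pr+2r-1,$$

so it is negative. In the coordinate $\ell_3/\ell_1$, the zeros of $\ell_1$ and $\ell_3$ are $\infty$ and $0$. The zeros of $\ell_2$ and $\ell_4$ are $-\gamma_{12}/\gamma_{32}$ and $-\gamma_{14}/\gamma_{34}$, which have opposite signs. This is the stated cyclic order. □
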